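# Recursive Spectral Bisection Beats Low-Degree Polynomials on Deep Planted Hierarchies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Communities in networks are often nested, and a common way to find them is to cut the network with an eigenvector and recurse. The standard way to predict whether communities can be found efficiently at all is to ask whether a low-degree polynomial in the adjacency matrix finds them. Stochastic block models are among the main examples supporting this prediction.

We show that the prediction fails for deep hierarchies. Consider the binary hierarchical planted partition model with independent uniform labels and average degree between $n^{\varepsilon}$ and $n/2$. Give it a small constant times $\log n$ levels, each with signal-to-noise ratio $\log^a n$ inside its parent community, where $a\ge2$ is fixed. With high probability, recursive spectral bisection with a voting step recovers the entire hierarchy exactly in nearly linear time. Yet, for a constant $c>0$, every polynomial of degree at most $n^c$ has correlation at most $n^{-c}$ with the event that two given vertices share a bottom community. Nor can such a polynomial distinguish the model from the one with its last level removed. The reason is that a polynomial of degree $D\le n^c$ sees only the top $O(\log D+\log\log n)$ levels. These results concern estimation, and testing between two planted models. They do not refute the low-degree conjecture for testing against a product distribution.

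## 1. INTRODUCTION

Many networks have communities within communities. Kennedy, Morgenstern, Wilfong and Zhang [14] compute such hierarchies by combining spectral cuts with steps that repair the mistakes of those cuts. To evaluate their method they use a *hierarchical planted partition model* (HPPM), in which the probability of an edge depends on the smallest community containing both of its ends. In their experiments on binary hierarchies with up to eight levels, the planted structure is recovered.

An HPPM is also an ordinary stochastic block model whose blocks are the bottom communities. One could therefore ignore the hierarchy and look for these directly. This raises a basic question: *does working level by level add real computational power?*

The usual way to study such a question is through *low-degree polynomials* in the entries of the adjacency matrix [11, 12, 20]. They include counts of small subgraphs and of non-backtracking walks. At logarithmic degree they include power iteration, which is why they are taken to capture spectral methods. The accompanying heuristic says that if polynomials of degree $\log^{1+\Omega(1)}n$ fail on a natural noisy problem, then so does every polynomial-time algorithm. If polynomials of degree $n^c$ fail, the predicted running time is $\exp(n^{c-o(1)})$. See [4, Section 1.1.2], where the block model is described as a core problem for this heuristic.

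We prove that there are HPPMs on which polynomials of degree $n^c$ fail while recursive spectral bisection succeeds. The models are assortative, invariant under permutations of the vertices, and tolerant of added noise. Thus the heuristic is false for block models in general.

The intuition is as follows. Suppose that a level can be seen only after the search has been restricted to a community a few levels above it. To see this level, a polynomial must sum over long paths. It must also check that most vertices on each path lie in the right community. Each check needs a long path of its own, whose vertices must be checked in turn. The degree is therefore multiplied every few levels. An algorithm stores the answers and reuses them, so its running time is only added up over the levels.

The difficulty in proving this is that the top levels are visible, so the known lower bounds for block models below the Kesten–Stigum threshold do not apply. Nor can we reveal the upper levels to the estimator, since the next level then becomes easy. We instead track exponential moments of the number of vertices whose deep labels a polynomial depends on, and show that their logarithms contract as we descend.

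### 1.1 Contribution and Organization

- In Section 2.1 we define the model and the strength of a level. Throughout, the hierarchy is binary with independent uniform labels, the average degree is between $n^\varepsilon$ and $n/2$, and there are at most $n^{\varepsilon/100}$ bottom communities.

- In Section 2.2 we prove our main bound, Theorem 3. When all strengths are at most polylogarithmic, a polynomial of degree $D\le n^{\varepsilon/100}$ is nearly uncorrelated with everything below depth $O(\log D+\log\log n)$.

- In Section 2.3 we show that recursive spectral bisection recovers every level exactly, provided that the strengths are at least $\log^2 n$ and the eigenvalues of successive levels decrease geometrically.

- In Section 3 we combine the two results. Theorem 9 separates efficient algorithms from polynomials of degree $n^{\Omega(1)}$, both for estimating the bottom communities and for testing the number of levels.

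### 1.2 Related Work

We mention only the closest work, and refer to [22] for a survey of the low-degree method.

*Planted Hierarchies.* Recursive spectral partitioning has been analyzed by Dasgupta *et al.* [5], Balakrishnan *et al.* [1] and Li *et al.* [16]. Dreveton *et al.* [8] determine thresholds for exact recovery at intermediate depths, and Peel and Schaub [18] study detectability. Our algorithm belongs to this line of work and uses sample splitting as in McSherry [17]. We include its short analysis for completeness. The new part of this paper is the lower bound.

*Low-Degree Lower Bounds.* Hopkins and Steurer [12] connected low-degree polynomials to the Kesten–Stigum threshold. Schramm and Wein [20] developed the framework for estimation, and Rush *et al.* [19] extended it to testing between planted models. Sohn and Wein [21] and Chin *et al.* [4] prove that polynomials of degree $n^{\Omega(1)}$ fail below the threshold in the symmetric one-level model, in the latter case for up to $n^{1/2-\Omega(1)}$ communities. We use the same notion of correlation and the same target as [4]. Our proof uses the cumulant recursion of [20] and, like [21], expands a polynomial in the hidden variables as well as in the noise.

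*Failures of the Low-Degree Heuristic.* Most known counterexamples rest on algebraic algorithms, such as Gaussian elimination, lattice reduction [7, 23] and the decoding of error-correcting codes [3, 10]. Another arises in robust subspace recovery [13]. The closest in spirit is broadcasting on a known tree, where belief propagation beats polynomials whose degree is exponential in the depth (Koehler and Mossel [15], Huang and Mossel [9]). There the tree is given to the algorithm, whereas ours is hidden in an exchangeable random graph. We know of no earlier counterexample that is a stochastic block model.

## 2. PLANTED HIERARCHIES AND POLYNOMIALS

### 2.1 The Model

Logarithms are to base 2 unless a base is shown, and $n$ is sufficiently large. The following is the $(k,2)$-HPPM of [14], with independent labels in place of parts of exactly equal size, and with levels numbered from the top.

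**DEFINITION 1.** *Each vertex $v\in\{1,\dots,n\}$ receives an independent uniform label $\sigma(v)=(\sigma_1(v),\dots,\sigma_k(v))\in\{\pm1\}^k$. A* community of depth $j$ *consists of the vertices whose labels have a given prefix of length $j$. Given the labels, each pair $uv$ is independently an edge with probability $p_h$, where $h$ is the length of the longest common prefix of $\sigma(u)$ and $\sigma(v)$.*

We write $A$ for the adjacency matrix, $q=2^k$ for the number of bottom communities, and $\sigma_{\le j}$ for the first $j$ bits of all the labels. Let
$$\phi_j(u,v)=\sigma_j(u)\sigma_j(v)\prod_{i<j}\bigl(1+\sigma_i(u)\sigma_i(v)\bigr).$$
This is $\pm2^{j-1}$ when $u$ and $v$ share a community of depth $j-1$, and zero otherwise. The functions $1,\phi_1,\dots,\phi_k$ form an orthogonal basis for the functions of $h$, and $\mathbb E\phi_j^2=2^{j-1}$. So the probability of the edge $uv$ can be written uniquely as
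$$p+\sqrt{p(1-p)}\,X_{uv},\qquad X_{uv}=\sum_{j=1}^k\theta_j\phi_j(u,v),$$
where $p$ is the average edge probability. With $\theta_{k+1}=0$ we have $p_h-p_{h-1}=\sqrt{p(1-p)}\,2^h(\theta_h-\theta_{h+1})$. Thus positive decreasing $\theta_j$ give an assortative model.

The *strength* of level $j$ is
$$s_j=n\,2^{j-1}\theta_j^2 .$$
It is the Kesten–Stigum ratio for splitting a community of depth $j-1$ once that community is known. Without this knowledge the ratio is only $s_j/2^{j-1}$.

We fix $\varepsilon\in(0,1)$ and a number $s\ge\max(1,s_1,\dots,s_k)$, and assume throughout that
$$n^{\varepsilon-1}\le p\le\tfrac12,\qquad q\le n^{\varepsilon/100},\qquad s\le n^{\varepsilon/100}.\tag{1}$$
Summing a geometric series gives $|X_{uv}|\le3\sqrt{sq/n}$. In particular, every $p_h$ is $(1+o(1))p$.

**DEFINITION 2.** *The* degree-$D$ correlation *with a function $x$ of the labels is*
$$\mathrm{Corr}_{\le D}(x)=\sup_f\frac{\mathbb E[f(A)\,x]}{\sqrt{\mathbb E[f(A)^2]\,\mathbb E[x^2]}},$$
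*where $f$ ranges over real polynomials of degree at most $D$. Their coefficients may depend on all parameters of the model.*

### 2.2 How Deep a Polynomial Can See

**THEOREM 3.** *Assume (1), let $1\le D\le n^{\varepsilon/100}$, and put*
$$r=\lceil\log 4s\rceil,\qquad L=\frac{\log n}{20r},\qquad J=r\bigl(1+\lceil\log_L(4Dr)\rceil\bigr).$$
*Every polynomial $f$ of degree at most $D$ in the entries of $A$ satisfies*
$$\mathbb E\Bigl[\bigl(\mathbb E[f\mid\sigma]-\mathbb E[f\mid\sigma_{\le J}]\bigr)^2\Bigr]\le 8n^{-1/20}\,\mathbb E[f^2].$$
*If $s\le\log^a n$ for a constant $a$, then $J\le2(a+1)\log D+O(\log\log n)$.*

For $J\ge k$ we read $\sigma_{\le J}$ as $\sigma$, and the inequality is trivial. Note that (1) gives $L\ge4$.

We first remove the randomness of the edges. Regard $f$ as a multilinear polynomial in the variables $Y_e=(A_e-p)/\sqrt{p(1-p)}$. For a set $\gamma$ of vertex pairs, which we view as a graph, let $\partial_\gamma=\prod_{e\in\gamma}\partial/\partial Y_e$ and
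$$F_\gamma(\sigma)=(\partial_\gamma f)(X).$$
Then $F_\gamma=0$ when $|\gamma|>D$, and $f(Y)=\sum_\gamma F_\gamma\prod_{e\in\gamma}(Y_e-X_e)$. Given $\sigma$, the variables $Y_e-X_e$ are independent and centered. Their variances are at least $1-|X_e|/\sqrt{p(1-p)}=1-o(1/D)$. Hence
$$\mathbb E[f\mid\sigma]=F_\emptyset,\qquad \mathbb E[f^2]\ge\tfrac12\sum_\gamma\mathbb E[F_\gamma^2].\tag{2}$$
We scale $f$ so that $\sum_\gamma\mathbb E[F_\gamma^2]=1$.

A *character* is a product of distinct label bits. Characters form an orthonormal basis for the functions of $\sigma$, and we write $\widehat F(\chi)$ for the coefficient of $\chi$ in $F$.

**DEFINITION 4.** *Let $\deg_j\chi$ be the number of vertices $v$ for which $\chi$ contains a bit $\sigma_i(v)$ with $i>j$. For $z\ge1$ let*
$$\Phi_j(z)=\sum_\gamma\sum_\chi z^{\deg_j\chi}\,\widehat F_\gamma(\chi)^2 .$$

The squared coefficients form a probability distribution, so $\Phi_j(z)\ge1$ is an exponential moment of $\deg_j$. Each $X_e$ depends on two labels. Therefore only characters with $\deg_0\chi\le2D$ occur.

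Put $\ell=2^r$ and $R=n^{1/20}$, so that $\ell\ge4s$ and $R=\ell^L$. To prove the theorem it is enough to prove the next lemma. It says that descending $r$ levels lets us raise the base of the moment from $\ell$ to $R$.

**LEMMA 5.** *For $r\le j<k$ we have $\Phi_j(R)\le2\,\Phi_{j-r}(\ell)$.*

PROOF OF THEOREM 3. Assume $J<k$. Jensen's inequality gives $\Phi_j(\ell)\le\Phi_j(R)^{1/L}$. So, by Lemma 5, the numbers $b_i=\log\Phi_{ir}(\ell)$ satisfy
$$b_0\le2Dr,\qquad b_i\le(1+b_{i-1})/L .$$
Hence $b_i\le2Dr/L^i+1/(L-1)$, which is at most 1 for $i=\lceil\log_L(4Dr)\rceil$. One more application of Lemma 5 gives
$$\Phi_J(R)\le4.\tag{3}$$
The left side of the inequality in the theorem is the sum of $\widehat F_\emptyset(\chi)^2$ over the characters with $\deg_J\chi\ge1$. By (3) this is at most $4/R$, and (2) gives $\mathbb E[f^2]\ge\frac12$.

If $s\le\log^an$, then $r\le(a+1)\log\log n$ and $L\ge\sqrt{\log n}$. Thus $J\le2r+2(a+1)\log(4Dr)$, which gives the last statement. □

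PROOF OF LEMMA 5. Split each label as $\sigma(v)=(\rho_v,\tau_v)$, where $\rho_v$ consists of the first $j$ bits, and let $N=n/2^j$. Write $X=X'+X''$, where $X'$ collects the levels up to $j$. Then $X'$ depends only on $\rho$, and
$$X''_{uv}=\mathbf 1[\rho_u=\rho_v]\,K(\tau_u,\tau_v),\qquad K(\tau_u,\tau_v)=\sum_{\emptyset\ne S\subseteq\{j+1,\dots,k\}}2^j\theta_{\max S}\prod_{i\in S}\sigma_i(u)\sigma_i(v).$$
The kernel $K$ has mean zero in each argument. Its expansion has fewer than $q$ terms, and each coefficient has absolute value at most $\sqrt{s/N}$. Composing $K$ with itself under the uniform measure raises the coefficients to powers. So its $b$-fold composition satisfies
$$|K^b|\le q\,(s/N)^{b/2}.\tag{4}$$

Let $H_\gamma=\mathbb E_\tau F_\gamma$. Let $g$ range over the nonconstant characters of $\tau$, and let $U=U(g)$ be the set of vertices on which $g$ depends. By Parseval's identity,
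$$\Phi_j(R)\le1+\sum_\gamma\sum_gR^{|U|}\,\mathbb E_\rho\bigl(\mathbb E_\tau[gF_\gamma]\bigr)^2.\tag{5}$$

We express $\mathbb E_\tau[gF_\gamma]$ through the functions $H_\alpha$. Fix $\rho$. For a graph $\beta$, let $\kappa_\beta$ be the joint cumulant, over $\tau$, of $g$ and the variables $X''_e$ with $e\in\beta$:
$$\kappa_\beta=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E_\tau\prod_{Z\in B}Z.\tag{6}$$
Here $\pi$ ranges over the partitions of these $|\beta|+1$ variables. Writing $X''^{\alpha}=\prod_{e\in\alpha}X''_e$, the moment–cumulant relation is
$$\mathbb E_\tau[gX''^{\alpha}]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb E_\tau[X''^{\alpha\setminus\beta}].$$
Substituting it into the Taylor expansion $F_\gamma=\sum_{\alpha\cap\gamma=\emptyset}X''^{\alpha}\,(\partial_{\gamma\cup\alpha}f)(X')$ gives
$$\mathbb E_\tau[gF_\gamma]=\sum_{\beta\cap\gamma=\emptyset}\kappa_\beta\,H_{\gamma\cup\beta}.\tag{7}$$

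Let $V(\beta)$ be the set of vertices covered by $\beta$. Call $\beta$ *admissible* for $(g,\gamma)$ if it is disjoint from $\gamma$, if $|\gamma\cup\beta|\le D$, and if

(i) $U\subseteq V(\beta)$,

(ii) every vertex of $V(\beta)\setminus U$ has degree at least 2 in $\beta$, and

(iii) every component of $\beta$ meets $U$.

A vertex of an admissible $\beta$ is a *junction* if it lies in $U\cup V(\gamma)$ or has degree at least 3 in $\beta$. Its other vertices are *inner*. An inner vertex has degree exactly 2, even in $\gamma\cup\beta$. By (iii), the edges of $\beta$ split uniquely into *threads*. These are paths, possibly closed, whose ends are junctions and whose other vertices are inner.

Let $t\ge1$ be the number of threads and $m$ the number of inner vertices. Then $|\beta|=m+t$. Counting ends of threads shows that $|U|\le2t$, and that at most $2t/3$ junctions lie outside $U\cup V(\gamma)$. Finally, let $I_\beta(\rho)$ be the indicator that $\rho_u=\rho_v$ for every edge $uv\in\beta$.

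**LEMMA 6.** *Only admissible $\beta$ contribute to (7), and for these*
$$|\kappa_\beta|\le I_\beta\,(2Dq)^t\,(s/N)^{(m+t)/2}.$$

PROOF OF LEMMA 6. If (i) or (ii) fails, then every term of (6) has a factor that vanishes on averaging over the offending vertex. If (iii) fails, the variables split into two independent groups, so their joint cumulant is zero. If $I_\beta=0$, one of the variables is identically zero.

A partition that separates the two edges at an inner vertex $u$ contributes zero, as we see by averaging over $\tau_u$. So only partitions that keep each thread together remain. In these we average over all the inner vertices. A thread with $b$ edges becomes a value of $K^b$. By (4), and since $|g|=1$, the product of expectations in (6) is at most $q^t(s/N)^{(m+t)/2}$ in absolute value.

The sum of $(|\pi|-1)!$ over the remaining partitions counts the ordered partitions of $g$ and the $t$ threads in which $g$ lies in the first block. There are at most $(t+1)^t\le(2D)^t$ of these. □

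We also need an observation, which says that a polynomial must pay for concentrating its weight on an agreement of labels.

**OBSERVATION 7.** *Let $0\le i<i'\le k$ and $z=2^{i'-i}$. Let $T$ be a set of $m$ vertices, each with a partner outside $T$. Let $\mathcal E$ be the event that every vertex of $T$ agrees with its partner on bits $i+1,\dots,i'$. Then every function $h$ of the labels satisfies*
$$\mathbb E[\mathbf 1_{\mathcal E}h^2]\le(2/z)^m\sum_\chi z^{\deg_i\chi}\,\widehat h(\chi)^2 .$$

PROOF. Fix all bits other than bits $i+1,\dots,i'$ of the vertices in $T$. Expand $h=\sum_\psi h_\psi\psi$ in characters of the free bits, and let $|\psi|$ be the number of vertices involved in $\psi$. The event $\mathcal E$ is now a single point of probability $z^{-m}$. At that point, Cauchy–Schwarz gives
$$h^2\le\sum_\psi z^{-|\psi|}\sum_\psi z^{|\psi|}h_\psi^2=\Bigl(1+\frac{z-1}{z}\Bigr)^m\sum_\psi z^{|\psi|}h_\psi^2 .$$
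Now average over the fixed bits. Every character $\chi$ whose free part is $\psi$ has $\deg_i\chi\ge|\psi|$. □

We return to (5). Call $\rho$ *good* if every community of depth $j$ has at most $2N$ vertices. By the Chernoff bound, $\rho$ is bad with probability at most $qe^{-n/(3q)}$. At most $(nq)^{2D}$ characters occur in $F_\gamma$, so $F_\gamma^2\le(nq)^{2D}\,\mathbb E[F_\gamma^2]$ pointwise. Only characters $g$ with $|U|\le2D$ contribute. Hence the bad $\rho$ contribute at most $(Rnq)^{2D}qe^{-n/(3q)}=o(1)$ to (5).

For good $\rho$, give each admissible $\beta$ the weight $w_\beta=(2s)^mn^{-t/6}$. By (7) and Cauchy–Schwarz,
$$\bigl(\mathbb E_\tau[gF_\gamma]\bigr)^2\le\Bigl(\sum_\beta\frac{\kappa_\beta^2}{w_\beta}\Bigr)\Bigl(\sum_\beta w_\beta I_\beta H_{\gamma\cup\beta}^2\Bigr).\tag{8}$$

*The first factor.* By Lemma 6 and $N\ge n/q$,
$$\kappa_\beta^2/w_\beta\le I_\beta\,\bigl(4D^2q^3s\,n^{-5/6}\bigr)^t\,(2N)^{-m}.$$
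For fixed $g$ and $\gamma$, an admissible $\beta$ with $t$ threads and $I_\beta=1$ is determined by the following choices.

- A list of $\lfloor2t/3\rfloor$ vertices containing the junctions outside $U\cup V(\gamma)$. There are at most $n^{2t/3}$ choices.
- The ends of the threads, taken from $U$, $V(\gamma)$ and the list. There are at most $(5D)^{2t}$ choices.
- The lengths of the threads, which determine $m$. There are at most $D^t$ choices.
- The inner vertices in order. Each lies in the same community of depth $j$ as the start of its thread, so there are at most $(2N)^m$ choices.

The first factor is therefore at most $\sum_{t\ge1}(100D^5q^3s\,n^{-1/6})^t$. This is at most 1, since $D,q,s\le n^{1/100}$.

*The second factor.* Let $\Psi_\alpha=\sum_\chi\ell^{\deg_{j-r}\chi}\,\widehat H_\alpha(\chi)^2$. The function $H_\alpha$ is obtained from $F_\alpha$ by deleting coefficients, so $\sum_\alpha\Psi_\alpha\le\Phi_{j-r}(\ell)$. Apply Observation 7 to bits $j-r+1,\dots,j$ of the inner vertices, taking the start of each thread as the partner of its inner vertices. Since $\ell\ge4s$,
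$$w_\beta\,\mathbb E[I_\beta H_{\gamma\cup\beta}^2]\le(4s/\ell)^mn^{-t/6}\,\Psi_{\gamma\cup\beta}\le n^{-t/6}\,\Psi_{\gamma\cup\beta}.$$

Now fix $\alpha$ with $|\alpha|\le D$, and count the triples $(g,\gamma,\beta)$ with $\gamma\cup\beta=\alpha$ in which $\beta$ is admissible and has $t$ threads. Inner vertices have degree 2 in $\alpha$, so a thread is determined by its first directed edge and its length. This gives at most $(2D^2)^t$ choices for $\beta$ with its threads, and $\gamma=\alpha\setminus\beta$. The set $U$ consists of ends of threads, so there are at most $4^t$ choices for $U$ and then at most $q^{2t}$ for $g$. Also $R^{|U|}\le R^{2t}$.

Together, (5) and (8) give
$$\Phi_j(R)\le1+o(1)+\Phi_{j-r}(\ell)\sum_{t\ge1}\bigl(8D^2q^2R^2n^{-1/6}\bigr)^t .$$
The last sum is $o(1)$ because $D^2q^2R^2\le n^{0.14}$. Since $\Phi_{j-r}(\ell)\ge1$, this completes the proof of Lemma 5. □

*Remark.* The indicator $I_\beta$ is used in both factors of (8). In the first it limits the number of threads, and this alone would leave a cost of $2s$ for each inner vertex. That cost reflects the fact that level $j+1$ is easy once the levels above it are known. In the second factor it gains $2/\ell$ for each inner vertex, at the price of the moment $\Phi_{j-r}(\ell)$.

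### 2.3 Efficient Recovery

Algorithm 1 makes a spectral cut on half of a community and then corrects it by voting. We apply it first to the whole vertex set and then recursively to the two sides. The *density* from a vertex to a set is the fraction of that set adjacent to the vertex.

**Algorithm 1: BISECT**

Input: A set $B$ of vertices.
Output: A partition of $B$ into two parts.

```
1  let B1, B2 be the odd- and even-numbered vertices of B
2  let Π be the projection orthogonal to the all-ones vector on B1
3  let y be a top eigenvector of Π A[B1] Π
4  let S+ = {u in B1 : y(u) > 0} and S- = B1 \ S+
5  put each v in B2 into T+ if its density to S+ exceeds
     its density to S-, and into T- otherwise
6  put each u in B1 into W+ if its density to T+ exceeds
     its density to T-, and into W- otherwise
7  return (T+ ∪ W+, T- ∪ W-)
```

**THEOREM 8.** *Assume (1). Suppose that $0\le\theta_{j+1}\le\frac34\theta_j$ for $1\le j\le k$, and that $s_j\ge\log^2n$ for $j\le h$. With probability $1-o(1)$, recursive use of Algorithm 1 to depth $h$ returns exactly the communities of depths $1,\dots,h$. It can be implemented with $O(|E|\log^2n)$ arithmetic operations, where $E$ is the edge set.*

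We use two standard facts. First, consider a symmetric matrix of order at most $n$ whose entries on and above the diagonal are independent, centered and bounded by $b$. If the variances in every row sum to at most $v$, its norm is $O(\sqrt v+b\sqrt{\log n})$ with probability $1-n^{-10}$ [2]. Second, if the top eigenvalue of a symmetric matrix exceeds all the others by $\Delta$, then a symmetric perturbation of norm $\eta$ moves the top unit eigenvector by $O(\eta/\Delta)$, up to sign [6].

PROOF. Let $\delta=n^{-1/3}$. With probability $1-o(1)$, every bottom community has $(1\pm\delta)n/(2q)$ vertices of each parity. Fix such labels. It suffices to show that BISECT splits each true community $B$ of depth $j-1<h$ correctly with probability $1-O(n^{-2})$. A union bound and induction then finish the proof.

Let $m=n/2^j$ and $\mu=n\theta_j/2=\sqrt{s_jm/2}$. Then $|B_1|$ and $|B_2|$ are $(1\pm\delta)m$.

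*The spectral cut.* Let $M=\Pi A[B_1]\Pi/\sqrt{p(1-p)}$. The levels above $j$ are constant on $B$, so $\Pi$ removes them. The other levels contribute
$$\frac n2\sum_{i\ge j}\theta_i\sum_C\Pi e_Ce_C^{T}\Pi .$$
Here $C$ ranges over the communities of depth $i-1$ in $B$, and $e_C$ equals $\sigma_i/\sqrt{n/2^i}$ on $C\cap B_1$ and zero elsewhere.

If $\delta$ were zero, the vectors $e_C$ and $\mathbf 1/\sqrt m$ would be orthonormal. Their linear combinations are constant on bottom communities, so squared lengths differ from this ideal case by factors $1\pm\delta$. The matrix with these columns is thus within $\delta$, in norm, of one with orthonormal columns. Consequently the displayed matrix is within $O(\delta\mu)$ of a matrix with top eigenvalue $\mu$, all other eigenvalues in $[0,\frac34\mu]$, and top eigenvector within $O(\delta)$ of $\sigma_j/\sqrt m$.

The missing diagonal contributes norm $O(1)$. By the first fact, the noise has norm $O(\sqrt m+\sqrt{(\log n)/p})=O(\sqrt m)=o(\mu)$. By the second, $S^+$ and $S^-$ agree with the two children of $B$ on all but $o(m)$ vertices of $B_1$. We may assume that $S^+$ corresponds to $\sigma_j=1$.

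*The votes.* Let $z=\frac m2\bigl(\mathbf 1_{S^+}/|S^+|-\mathbf 1_{S^-}/|S^-|\bigr)$. Then $\sum_uz_u=0$, $|z_u|\le2$, and $\sum_u|z_u-\sigma_j(u)|=o(m)$. Line 5 classifies $v$ by the sign of $\sum_uz_uY_{uv}$. The edges in this sum are independent of $z$, so its conditional mean is $\sum_{i\ge j}\theta_i\sum_uz_u\phi_i(u,v)$.

Level $j$ contributes $(1+o(1))\mu\,\sigma_j(v)$. For $i>j$ we have $|\sum_uz_u\phi_i(u,v)|\le2n$. This sum is also at most $2^{i-j}o(n)$ in absolute value, because $\sum_u\sigma_j(u)\phi_i(u,v)=O(\delta n)$. So the deeper levels contribute at most
$$n\theta_j\sum_{t\ge1}(3/4)^t\min\{2,\,2^to(1)\}=o(\mu).$$
By Bernstein's inequality, the deviation from the mean is $O(\sqrt{m\log n}+(\log n)/\sqrt p)=o(\mu)$ with probability $1-n^{-10}$. Hence line 5 makes no error.

The same calculation applies to votes against the two true classes of $B_2$, which are fixed sets. Since $T^+$ and $T^-$ equal these classes, line 6 makes no error either.

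*Running time.* The top eigenvalue of $M$ exceeds the absolute values of all the others by a constant factor. So $O(\log n)$ power iterations from a Gaussian vector find $y$ to within $o(1)$ with probability $1-O(n^{-2})$, and this accuracy is all that we used. The calls at one depth work on disjoint subgraphs, and there are at most $\log n$ depths. □

## 3. SEPARATIONS

We now choose parameters to which both theorems apply.

**THEOREM 9.** *Fix $\varepsilon\in(0,1)$ and $a\ge2$, and let $c=\varepsilon/(2000(a+1))$. Let $\mathbb P$ be the model of Definition 1 with $k=\lfloor\frac{\varepsilon}{100}\log n\rfloor$, with $n^{\varepsilon-1}\le p\le\frac12$, and with*
$$0\le\theta_{j+1}\le\tfrac34\theta_j,\qquad\log^2n\le s_j\le\log^an\qquad(1\le j\le k).$$
*Let $\mathbb Q$ be the same model with $\theta_k$ replaced by zero. For large $n$ the following hold.*

*(1) Estimation. Under $\mathbb P$, a nearly linear-time algorithm recovers all communities exactly with probability $1-o(1)$. However, for $x=\mathbf 1[\sigma(1)=\sigma(2)]-1/q$,*
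$$\mathrm{Corr}_{\le n^c}(x)\le n^{-c}.$$

*(2) Testing. A polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$. However, every polynomial $f$ of degree at most $n^c$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le n^{-c}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

The hypotheses hold, for example, when every $s_j$ equals $\log^an$, since then $\theta_{j+1}=\theta_j/\sqrt2$. In both parts of the proof we take $s=\log^an$ and $D=\lfloor n^c\rfloor$. The depth $J$ in Theorem 3 then satisfies
$$J\le\frac{\varepsilon}{1000}\log n+O(\log\log n)\le k/4 .$$

### 3.1 Estimating the Bottom Communities

PROOF OF THEOREM 9(1). The algorithm is that of Theorem 8. For the lower bound, note that $x=q^{-1}\sum_{j}\phi_j(1,2)$. Hence $x_0=\mathbb E[x\mid\sigma_{\le J}]$ satisfies
$$\frac{\mathbb E[x_0^2]}{\mathbb E[x^2]}=\frac{2^J-1}{2^k-1}\le q^{-3/4}.$$
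For any $f$ we have
$$\mathbb E[fx]=\mathbb E[fx_0]+\mathbb E\bigl[(\mathbb E[f\mid\sigma]-\mathbb E[f\mid\sigma_{\le J}])\,x\bigr].$$
By Cauchy–Schwarz and Theorem 3, the correlation is at most $q^{-3/8}+3n^{-1/40}\le n^{-c}$. □

### 3.2 Counting the Levels

PROOF OF THEOREM 9(2). Under either model, Theorem 8 recovers a community $B$ of depth $k-1$. Form the matrix $M$ from its proof, with $m=n/q$. With probability $1-o(1)$, the top eigenvalue of $M$ is $O(\sqrt m)$ under $\mathbb Q$, and is $(1+o(1))\sqrt{s_km/2}\ge\frac12\sqrt m\log n$ under $\mathbb P$. Comparing it with $\sqrt{m\log n}$ gives the test.

For the lower bound we may assume that $\mathbb E_{\mathbb Q}f=0$. Define and normalize the functions $F_\beta$ for the model $\mathbb Q$. They depend only on $\rho=\sigma_{\le k-1}$, and (2) gives $\mathrm{Var}_{\mathbb Q}f\ge\frac12$. Let $q'=2^{k-1}$, and let $I_\beta$ indicate that $\rho$ is constant on each component of $\beta$. Passing from $\mathbb Q$ to $\mathbb P$ adds
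$$\sqrt{s_kq'/n}\;\mathbf 1[\rho_u=\rho_v]\,\sigma_k(u)\sigma_k(v)$$
to $X_{uv}$. Taylor expansion, followed by averaging over the last bits, gives
$$\mathbb E_{\mathbb P}f=\sum_\beta(s_kq'/n)^{|\beta|/2}\,\mathbb E[I_\beta F_\beta].$$
The sum is over nonempty graphs $\beta$ with at most $D$ edges and with all degrees even.

Let $m(\beta)$ be the number of vertices of $\beta$ minus its number of components. Then $\mathbb E I_\beta=q'^{-m(\beta)}$. Put $z=2^{k-1-J}$, so that $q^{3/4}/2\le z\le R$. Apply Observation 7 to bits $J+1,\dots,k-1$, with one vertex of each component as the partner of all the others. This gives
$$\mathbb E[I_\beta F_\beta^2]\le(2/z)^{m(\beta)}\sum_\chi z^{\deg_J\chi}\,\widehat F_\beta(\chi)^2 .$$
Now use $(\mathbb E[I_\beta F_\beta])^2\le\mathbb E[I_\beta]\,\mathbb E[I_\beta F_\beta^2]$, then Cauchy–Schwarz over $\beta$, and then (3). We obtain
$$(\mathbb E_{\mathbb P}f)^2\le4\sum_\beta\Bigl(\frac{sq'}n\Bigr)^{|\beta|}\Bigl(\frac2{q'z}\Bigr)^{m(\beta)}\le4(e^{\Sigma}-1).$$
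Here $\Sigma$ is the same sum restricted to connected $\beta$. The second inequality holds because the summand is multiplicative over components.

A connected graph with even degrees, $v\ge3$ vertices and $v+b\le D$ edges is determined by an Euler tour. This is a sequence of $v+b$ vertices of which $b$ are repeats, so there are at most $n^vD^{2b}$ such graphs. Therefore
$$\Sigma\le\frac{q'z}2\sum_{v\ge3}\Bigl(\frac{2s}z\Bigr)^v\sum_{b\ge0}\Bigl(\frac{D^2sq'}n\Bigr)^b=O\Bigl(\frac{s^3q}{z^2}\Bigr)=O(s^3q^{-1/2}).$$
Thus $|\mathbb E_{\mathbb P}f|=O(s^{3/2}q^{-1/4})=o(n^{-c})$, as required. □

*Remark.* The separation survives noise. Suppose that each pair is independently, with probability $\eta$, replaced by a fresh sample with edge probability $p$. This multiplies every $\theta_j$ by $1-\eta$. If all strengths start at $\log^3n$, then Theorem 9 still applies for every fixed $\eta<1$.

*Remark.* Far fewer levels suffice to defeat polylogarithmic degree. If $D$ and $s$ are polylogarithmic, then $J=O(\log\log n)$. Take $k=J+\lceil2\log\log n\rceil$. The argument of Section 3.1 then gives $\mathrm{Corr}_{\le D}(x)=O(1/\log n)$, in a model with only polylogarithmically many communities. Theorem 8 still gives exact recovery under its hypotheses.

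## 4. CONCLUSION

We have shown that working level by level adds power that low-degree polynomials do not have. In binary planted hierarchies with polynomial average degree and polylogarithmic strengths, the degree needed to see a level grows exponentially with its depth. Recursive spectral bisection pays only nearly linear time for each level. A low-degree lower bound for estimation in a block model, even one of degree $n^{\Omega(1)}$, therefore does not by itself imply computational hardness.

The top levels of our models are easy to detect. So the results do not refute Hopkins's conjecture [11], which concerns testing against a product distribution, and they give no new algorithm for the symmetric one-level model. We have not proved a matching upper bound on the degree. It also remains open whether a similar separation holds at constant average degree.
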